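# The Price of Moving Slowly: Minimax Regret for Non-Convex Online Learning to Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Online Learning to Transport (OLT) problem of Guo, Hur, Liang, and Ryan (2022), a fleet moves gradually and competes with a set of fixed hubs. We ask how much regret is unavoidable when the potentials are Lipschitz but non-convex and the fleet moves at most $v$ per round in $W_p$. We determine the minimax regret up to absolute constants, for every finite hub set, horizon $T$, speed $v$, and $p\in[1,\infty]$. For $W_2$ on the unit ball of $\mathbb R^d$, it is $\min\{T,\sqrt{dT}+(d^2T/v^2)^{1/3}\}$. For general hubs, the price of the $W_2$ speed limit is governed by a majorizing measure functional of the $5/4$-th power of the distance. The optimal rate is attained by a pursuit algorithm that reads the potentials only at the hubs.

## 1 Introduction

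Regret bounds in online learning usually balance the distance to a comparator against the movement of the player. Guo et al. (2022) carry this balance over to probability measures. Their minimal selection algorithm moves $m$ decision points $x_j^t$ with stepsize $\eta$. For convex potentials $V_t$ and any measure $\nu$ on a finite set of hubs, the empirical measure $\mu_t$ of these points satisfies
$$
\overbrace{\sum_{t=1}^T\int V_t\,d(\mu_t-\nu)}^{\text{regret}}\le\frac{W_2^2(\mu_1,\nu)}{2\eta}+\frac1{2\eta}\overbrace{\sum_{t=1}^T\frac1m\sum_{j=1}^m\|x_j^{t+1}-x_j^t\|^2}^{\text{transport cost}}. \tag{1}
$$
For Lipschitz convex potentials, speed $\eta\asymp T^{-1/2}$ therefore suffices for $\sqrt T$ regret. Gradual movement is a main motivation of that work, since drones and drivers cannot jump between hubs. For non-convex potentials, its minimal selection or exploration (MSoE) algorithm adds random steps of size $\sqrt\eta$. It keeps the $\sqrt T$ rate under assumptions that make exploration die out.

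What can a slow fleet achieve without such assumptions? Fix a compact convex $\Omega\subset\mathbb R^d$, a set $Z\subset\Omega$ of $n\ge2$ hubs, $p\in[1,\infty]$, and $v>0$. In round $t=1,\dots,T$,

- the player chooses $\mu_t\in\mathcal P(\Omega)$, subject to the **speed limit** $W_p(\mu_{t-1},\mu_t)\le v$ for $t\ge2$;
- the adversary reveals, on $Z$, an arbitrary 1-Lipschitz potential $V_t\colon\Omega\to\mathbb R$;
- the player pays $\int V_t\,d\mu_t$.

The regret is $\mathrm{Reg}=\sum_t\int V_t\,d\mu_t-\min_{z\in Z}\sum_tV_t(z)$.

Theorem 2 gives the value of this game up to absolute constants. For $p=2$ and $T\ge(1+\operatorname{diam}(Z)/v)\log(2n)$, its order is
$$
\gamma_1\sqrt T+\Big(\frac{\gamma_{5/4}^4\,T}{v^2}\Big)^{1/3},\qquad
\gamma_\alpha:=\inf_{\pi\in\mathcal P(Z)}\max_{z\in Z}\int_0^\infty r^{\alpha-1}\sqrt{\log\frac1{\pi(B(z,r))}}\,dr. \tag{2}
$$
At the speed $T^{-1/2}$ of minimal selection, the optimal regret is thus $T^{2/3}$. Regret of order $\sqrt T$ is possible exactly when $v$ is at least of order $T^{-1/4}$, which is the size $\sqrt\eta$ of an MSoE exploration step.

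A heuristic explains the exponents. A unit of mass that crosses a distance $r$ in $\tau$ rounds spends $r^2/\tau$ in squared transport cost. A non-convex potential can also charge it $r\tau$ for crossing a barrier. If transport has price $\lambda$, the best travel time is $\tau=\sqrt{\lambda r}$, and the two costs combine into a toll that is *linear* in the mass moved. Choosing among $N$ wells at mutual distance $r$ then costs regret $r\sqrt{T\tau\log N}$, which is proportional to $r^{5/4}$.

**Related work.** The closest results concern limited switching among experts (Kalai and Vempala, 2005; Geulen et al., 2010). Altschuler and Talwar (2018) find the optimal regret $\min\{T,\sqrt{T\log n}+T\log n/S\}$ with $S$ switches. This is our rate for $p=1$, hubs at mutual distance one, and $v=S/T$. Metric movement costs (Blum and Burch, 2000; Koren et al., 2017) also correspond to $p=1$. Travel time is treated as a switching cost in deterministic Markov decision processes (Dekel and Hazan, 2013).

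Exponential weights on a continuum handles non-convex losses without a speed limit (Krichene et al., 2015; Héliou et al., 2020). For online Wasserstein flows, the displacement convexity bound of Bayraktar et al. (2026) becomes linear in $T$ once the convexity parameter is negative. The first term of (2) is a familiar chaining quantity (Cesa-Bianchi and Lugosi, 1999; Block et al., 2021). Our contribution is the dependence on the speed.

We use the greedy partitioning scheme of Talagrand (1996) and the multiple-rate Prod update of Gaillard et al. (2014). Lazy sampling and blockwise constant random losses come from the switching literature. Trading kinetic against potential energy through Young's inequality is the device of Modica and Mortola (1977).

**Notation.** $B(z,r)$ is the closed ball and $D=\operatorname{diam}Z$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, are absolute. In particular, they do not depend on $p$ or $d$. We set $1/\infty=0$.

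## 2 Travel Time, Majorizing Measures, and Minimax Regret

### 2.1 Travel Time and the Complexity of the Hubs

**Definition 1.** A *pace* is a function $u\colon(0,\infty)\to(0,\infty)$ such that $u(r)$ and $r/u(r)$ are nondecreasing. Its *travel time* is $\tau(r)=1+r/u(r)$, and its *complexity* is
$$
G(u)=\inf_{\pi\in\mathcal P(Z)}\max_{z\in Z}\int_0^D\min\Big\{T,\sqrt{T\,\tau(r)\log\tfrac1{\pi(B(z,r))}}\Big\}\,dr .
$$

For $\beta\ge1$, we have
$$
G(u)\le G(u/\beta)\le\sqrt\beta\,G(u),\qquad D\min\{T,\sqrt{T\tau(D)}\}\lesssim G(u)\le DT. \tag{3}
$$
For the lower bound on $G(u)$, take two hubs at distance $D$. One of them has $\pi(B(z,r))\le1/2$ for all $r<D/2$.

Put $u_R(r)=v\,(Tr/R)^{1/p}$. By (3), the ratio $G(u_R)/R$ is continuous in $R$ and decreases strictly from $\infty$ to $0$. Hence there is a unique $R_p(v)>0$ solving
$$
R=G(u_R). \tag{4}
$$

### 2.2 Minimax Regret under a Speed Limit

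**Theorem 2 (Minimax regret).** *For all $Z$, $T$, $v$, and $p\in[1,\infty]$, the following hold.*

1. *A deterministic player obeys the speed limit and has $\mathrm{Reg}\le CR_p(v)$ on every sequence of potentials.*
2. *Every player obeying the speed limit has $\mathbb E\,\mathrm{Reg}\ge cR_p(v)$ on some fixed sequence, even if it is randomized and observes all of $V_t$. For $p<\infty$, this remains true under the weaker constraint $\mathbb E\sum_tW_p^p(\mu_t,\mu_{t+1})\le Tv^p$.*

The proof is completed in Section 3.1. Appendix B solves (4) in the following cases.

**Corollary 3.** *If $T\ge(1+D/v)\log(2n)$, the minimax regret has order*
$$
\gamma_1\sqrt T+\Big(\frac{\gamma_\alpha^{2p}\,T^{p-1}}{v^p}\Big)^{1/(2p-1)},\qquad\alpha=\frac32-\frac1{2p}.
$$
*For $p=\infty$, the second term means $\gamma_{3/2}\sqrt{T/v}$.*

**Example 4 (Ball).** Let $\Omega$ be the unit ball, and let $Z$ contain $2^d$ points at mutual distance at least $1/2$. For all $T$ and $v$,
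$$
R_p(v)\asymp\min\Big\{T,\ \sqrt{dT}+\big(d^pT^{p-1}/v^p\big)^{1/(2p-1)}\Big\}.
$$
Taking $Z$ to be $1/T$-dense gives the same rate against all of $\mathcal P(\Omega)$. For convex potentials, (1) with $\eta=\min\{v,T^{-1/2}\}$ gives $O(\sqrt T+1/v)$ for every $p$. The separation for $p>1$ already occurs with two hubs on the line.

**Example 5 (Covering numbers do not suffice).** Let $Z=\{0\}\cup\{(\log i)^{-2/5}e_i:3\le i\le d\}$. Then $\gamma_{5/4}\asymp1$. Both $\gamma_1$ and the covering number analogue of $\gamma_{5/4}$ diverge as $d\to\infty$.

### 2.3 Two Trees

We now convert $G(u)$ into one tree for the adversary and one for the player. Fix a pace $u$ and set
$$
r_k=8^{-k}D,\qquad\tau_k=\lceil r_k/u(r_k)\rceil,\qquad\varphi_k(x)=r_k\min\{T,\sqrt{T\tau_kx}\}.
$$
The integers $\tau_k$ are nonincreasing, and $\tau(r)\asymp\tau_k$ on $[r_k/64,2r_k]$. Each $\varphi_k$ is nondecreasing and subadditive, and $\varphi_{k+1}\le\varphi_k/8$. Let $K$ be the first index for which $2r_K$ is less than every distance between distinct hubs.

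**The adversary's tree.** For nonempty $A\subset Z$, put $F_k(A)=0$ if $k\ge K$. For $k<K$, put
$$
F_k(A)=\max\Big\{\varphi_k(\log N)+\min_{i\le N}F_{k+2}\big(A\cap B(z_i,r_{k+2})\big)\Big\},
$$
where the maximum is over $N\ge1$ and $z_1,\dots,z_N\in A$ at mutual distance greater than $r_{k+1}$. By backward induction, $F_k$ is monotone under inclusion. Let $F=\max\{F_0(Z),F_1(Z)\}$. Two hubs at distance $D$ show that $F\ge\varphi_0(\log2)$.

Unfolding the maximizers that define $F$ produces a tree whose levels increase by two. Its leaves are single hubs. A non-root node $w$, whose parent has level $k$, has a center $z_w$, and we give it the radius $a_w=r_k/32$. By construction:

- **(T1)** The centers of $w$ and any sibling are more than $4a_w$ apart.
- **(T2)** All centers and leaves below $w$ lie in $B(z_w,a_w/2)$, and the children of $w$ have radius $a_w/64$.
- **(T3)** Along each root-to-leaf path, $\sum\varphi_k(\log N)\ge F$. The sum is over internal nodes, with $k$ the level and $N$ the number of children.

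**The player's tree.** The only level-0 *cell* is $Z$. To split a level-$k$ cell $A$, start from $U_1=A$. While $U_i\ne\emptyset$, choose $z_i\in U_i$ to maximize
$$
f_i=F_{k+2}\big(U_i\cap B(z_i,r_{k+2})\big).
$$
The $i$-th child is $A'=U_i\cap B(z_i,r_{k+1})$, with label $\ell(A')=\log(2i^2)$, and $U_{i+1}=U_i\setminus A'$.

Level-$k$ cells have diameter at most $2r_k$ and are singletons for $k\ge K$. Write $A_k(z)$ for the level-$k$ cell containing $z$, and set
$$
\Phi=\max_{z\in Z}\sum_{k<K}\varphi_k\big(\ell(A_{k+1}(z))\big).
$$

**Lemma 6.** $G(u)\asymp F\asymp\Phi$.

*Proof.* We show $\Phi\lesssim F\lesssim G(u)\lesssim\Phi$.

When a level-$k$ cell $A$ with $k<K$ is split, the $z_i$ are more than $r_{k+1}$ apart and $f_1\ge f_2\ge\cdots$. Thus $F_k(A)\ge\varphi_k(\log i)+f_i$. Any child $A''$ of the $i$-th child lies in $U_i\cap B(z',r_{k+2})$ for some $z'\in U_i$, so $F_{k+2}(A'')\le f_i$. If $i_k$ is the index of $A_{k+1}(z)$, it follows that
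$$
\varphi_k(\log i_k)\le F_k(A_k(z))-F_{k+2}(A_{k+2}(z)).
$$
These differences sum to at most $2F$. Therefore $\Phi\le4F+\sum_k\varphi_k(\log2)\le6F$.

Next, fix $\pi$ and descend the adversary's tree. By (T1), a node with $N$ children has a child $w$ whose open ball of radius $2a_w$ has mass at most $1/N$. Always choose such a child. By (T2), the resulting leaf $z$ has $\pi(B(z,r))\le1/N$ for $r\in[a_w/2,a_w]$. These intervals are disjoint along the path, so (T3) gives $F\lesssim G(u)$.

Finally, let $\pi$ divide the mass of each cell among its children in proportion to $i^{-2}$. Write $\ell_j=\ell(A_{j+1}(z))$ for $j<K$ and $\ell_j=0$ otherwise. For $r\in[2r_{k+1},2r_k]$, the ball $B(z,r)$ contains $A_{k+1}(z)$, whose mass is at least $\exp(-\sum_{j\le k}\ell_j)$. The integral defining $G(u)$ is therefore at most
$$
C\sum_k\varphi_k\Big(\sum_{j\le k}\ell_j\Big)\le C\sum_j\sum_{k\ge j}\varphi_k(\ell_j)\lesssim\Phi.\qquad\square
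$$

### 2.4 Lower Bound

The adversary builds a well at each leaf of its tree and randomly raises or lowers whole subtrees. It holds each perturbation for about the time needed to travel between sibling subtrees. Appendix A.1 proves that exploiting these perturbations requires a comparable payment in barrier and transport costs.

**Theorem 7.** *Let $u(r)=\kappa r^{1/p}$. There is a random sequence of 1-Lipschitz potentials, independent of the player, such that every player with full information satisfies*
$$
\mathbb E\,\mathrm{Reg}\ge c\,G(u)-\frac12\,\mathbb E\sum_{t<T}\Big(\frac{128\,W_p(\mu_t,\mu_{t+1})}{\kappa}\Big)^p\qquad(p<\infty).
$$
*For $p=\infty$, we have $\mathbb E\,\mathrm{Reg}\ge c\,G(u)$ whenever all steps satisfy $W_\infty(\mu_t,\mu_{t+1})<\kappa/128$.*

## 3 Pursuit Algorithm with Zeroth-Order Information

### 3.1 Algorithm and Regret Bound

Each particle has a target hub that rarely changes. It chases the target at a speed determined by its distance from it.

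**Definition 8 (Pursuit algorithm).** Fix a pace $u$. For each child $A'$ of a level-$k$ cell $A$ with $k<K$, set
$$
\theta(A')=\min\Big\{\frac1{\tau_k},\sqrt{\frac{\ell(A')}{T\tau_k}}\Big\},\qquad\omega_1(A')=e^{-\ell(A')}.
$$

1. *Weights.* Let $q_t(A'\mid A)\propto\theta(A')\omega_t(A')$. Once $V_t|_Z$ is revealed, define $V_t(A)=\sum_{A'}q_t(A'\mid A)V_t(A')$ upward from the singletons. Update
$$
\omega_{t+1}(A')=\omega_t(A')\big(1+\theta(A')g_t(A')\big),\qquad g_t(A')=\frac{V_t(A)-V_t(A')}{4r_k}.
$$
2. *Target.* Each cell $A$ holds a pointer to a child, with law $q_t(\cdot\mid A)$. The pointers are independent Markov chains whose consecutive values are maximally coupled. Following them from the root gives a hub $X_t$.
3. *Pursuit.* Set $Y_1=X_1$. For $t\ge2$, let $\delta_t=\|X_t-Y_{t-1}\|$. Obtain $Y_t$ by moving from $Y_{t-1}$ straight toward $X_t$ a distance $\min\{\delta_t,32u(\delta_t)\}$, staying put if $\delta_t=0$.

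The player's decision is $\mu_t=\operatorname{Law}(Y_t)$.

The measure $\mu_t$ is a deterministic function of past hub values and is supported on $\operatorname{conv}Z$. We use the convention $\delta_1=0$.

**Theorem 9.** *For every pace and every sequence of 1-Lipschitz potentials, the pursuit algorithm satisfies $\mathbb E\,\delta_t\le31\Phi/T$ for each $t$, and $\mathrm{Reg}\le36\Phi$.*

The proof is in Appendix A.2. Because the lag is bounded in every round, the speed limit can be enforced in every round.

*Proof of Theorem 2.* Write $R=R_p(v)$, and let $\beta$ be a large absolute constant.

For part 1, run the pursuit algorithm with pace $u_R/\beta$. By Lemma 6 and (3), $\Phi\le C_0\sqrt\beta R$ for an absolute $C_0\ge1$. Hence the regret is at most $36C_0\sqrt\beta R$. The coupling $(Y_{t-1},Y_t)$ gives
$$
W_p(\mu_{t-1},\mu_t)\le\frac{32v}{\beta}\Big(\frac{31\Phi}{R}\Big)^{1/p}\le\frac{32\cdot31\,C_0}{\sqrt\beta}\,v\le v .
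$$

For part 2, apply Theorem 7 with pace $\beta u_R$ and $\beta>128$. By (3), $G(\beta u_R)\ge R/\sqrt\beta$. For $p<\infty$, the subtracted term is at most $\frac12R(128/\beta)^p\le64R/\beta$. For $p=\infty$, the condition on the steps holds. In both cases,
$$
\mathbb E\,\mathrm{Reg}\ge(c\beta^{-1/2}-64\beta^{-1})R\gtrsim R .
$$
Some realization of the random potentials attains this bound. $\square$

### 3.2 Finitely Many Decision Points

As in Guo et al. (2022), suppose now that $\mu_t$ must be the empirical measure of $m$ points. Let $\mathcal R_m$ be the minimax expected regret of randomized players against fixed sequences, with the speed limit required almost surely.

**Theorem 10.** *For all $Z,T,v,p$, and $m$,*
$$
R_p(v)+R_\infty\big(v\,m^{1/p}\big)\ \lesssim\ \mathcal R_m\ \lesssim\ R_p(v)+R_\infty\big(v\,(m/\log 2T)^{1/p}\big).
$$

See Appendix A.3 for the proof. By (3), the two sides differ by at most $C(\log2T)^{1/(2p)}$.

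**Remark 11.** Fix $Z$, and take $p=2$ and $v=T^{-1/2}$. The regret is then $T^{2/3}+T^{3/4}m^{-1/4}$, up to $(\log2T)^{1/4}$ in the second term. Thus a fleet needs about $T^{1/3}$ members to match a continuum of particles.

### 3.3 Further Extensions

**Matching costs.** Suppose the loss is $W_1(\mu,\nu_t)$, the cost of serving a demand $\nu_t$ revealed after the round. Let $\rho_t=\operatorname{Law}(X_t)$, and feed the algorithm a Kantorovich potential $V_t$ for $(\rho_t,\nu_t)$. For every $\nu\in\mathcal P(Z)$, duality gives
$$
W_1(\mu_t,\nu_t)-W_1(\nu,\nu_t)\le\mathbb E\,\delta_t+\int V_t\,d(\rho_t-\nu).
$$
By Theorem 9 and (8) below, part 1 of Theorem 2 also holds for these losses.

**Other norms.** The proofs use no inner product. Theorems 2 and 10 therefore hold for every norm, with the same constants.

## 4 Discussion

For convex potentials, one gradient method serves every Wasserstein speed limit. Without convexity, the optimal regret depends on the order $p$, the fleet size, and the geometry of the hubs at all scales. Equation (4) and Theorem 10 describe this dependence.

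Several questions remain. We do not know whether the logarithm in Theorem 10 is necessary. Our algorithm knows $T$, and we have not tried to compute the optimal partition efficiently. It would also be useful to find the trade-off for weakly convex potentials, which lie between our setting and that of (1).

## A Proofs of the Regret Bounds

### A.1 Proof of Theorem 7

**The potentials.** Let $S$ be the set of leaves of the adversary's tree. For each non-root node $w$, define a bump and the annulus on which it varies:
$$
h_w(x)=\min\{a_w,(2a_w-\|x-z_w\|)_+\},\qquad O_w=\{x:a_w<\|x-z_w\|<2a_w\}.
$$
By (T1), bumps of siblings have disjoint supports. By (T2), the bumps strictly below $w$ are supported in $B(z_w,a_w)$. Hence the annuli are pairwise disjoint. Integrating along a segment gives
$$
\sum_w|h_w(x)-h_w(y)|\le\|x-y\|. \tag{5}
$$

Every leaf outside the subtree of $w$ is at distance at least $3a_w$ from $z_w$. For leaves below a sibling, this follows from (T1) and (T2). For the others, it follows by induction from the same statement for the parent. Together with (T2), this yields
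$$
\operatorname{dist}(x,S)\ge a_w/2\qquad(x\in O_w). \tag{6}
$$

If the parent of $w$ has level $k$, divide time into $\lfloor T/L_w\rfloor$ blocks of length $L_w=\min\{\tau_k,T\}$. Let $\sigma_w(t)$ be a uniform random sign, constant on each block and zero on the leftover rounds. The signs are independent across blocks and nodes. Set
$$
V_t(x)=\frac12\Big(\operatorname{dist}(x,S)+\sum_w\sigma_w(t)h_w(x)\Big).
$$
By (5), $V_t$ is 1-Lipschitz.

**The comparator.** At a leaf $z$, we have $2V_t(z)=\sum_wa_w\sigma_w(t)$, where the sum is over the path to $z$. Descend the tree, always choosing the child with the smallest $\sum_t\sigma_w(t)$.

We use the standard estimate that the expected maximum of $N$ independent simple random walks of length $M$ is at least $c\min\{M,\sqrt{M\log N}\}$. Consider a level-$k$ node with $N$ children, and put $M=\lfloor T/L_w\rfloor\ge T/(2L_w)$. The event of reaching this node is independent of its children's signs. Its conditional expected contribution to the total loss is therefore at most
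$$
-\tfrac c2\,a_wL_w\min\{M,\sqrt{M\log N}\}\le-c'\varphi_k(\log N).
$$
By (T3) and Lemma 6, $\mathbb E\min_{z\in Z}\sum_tV_t(z)\le-c\,G(u)$.

**The player.** By conditioning on its internal randomness, we may assume the player is deterministic. Glue optimal couplings of consecutive decisions into a trajectory $(Y_t)$. Given all the potentials, $Y_t$ has law $\mu_t$. Moreover, $Y_t$ depends only on $V_1,\dots,V_{t-1}$ and auxiliary randomness. Write
$$
\Delta_t=\|Y_{t+1}-Y_t\|,\qquad b_t=\operatorname{dist}(Y_t,S).
$$

If $s$ is the first round of the block of $w$ containing $t$, then $\mathbb E[\sigma_w(t)h_w(Y_s)]=0$. Telescoping within each block gives
$$
\mathbb E\sum_{t,w}\sigma_w(t)h_w(Y_t)\ge-\mathbb E\sum_{t<T}J_t,\qquad J_t=\sum_w(L_w-1)\,|h_w(Y_{t+1})-h_w(Y_t)|.
$$

Suppose a node $w$, with parent at level $k$, contributes to $J_t$. The segment $[Y_t,Y_{t+1}]$ then meets $O_w$, so (6) gives
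$$
r_k=32a_w\le128\max\{b_t,\Delta_t\}.
$$
Also $1\le L_w-1<r_k^{1-1/p}/\kappa$. With $y=(128\max\{b_t,\Delta_t\})^{1-1/p}/\kappa$, inequality (5) now yields $J_t\le y\Delta_t\mathbf 1_{\{y>1\}}$.

Let $p<\infty$. If $\Delta_t\le b_t$, then $J_t\le(128\Delta_t/\kappa)\,b_t^{1-1/p}$, and we apply Young's inequality. If $\Delta_t>b_t$, then $J_t\le y^p\Delta_t\le(128\Delta_t/\kappa)^p$. In both cases,
$$
J_t\le b_t+(128\Delta_t/\kappa)^p. \tag{7}
$$
For $p=\infty$ and $128\Delta_t<\kappa$, the same two cases give $J_t\le b_t$.

The barrier term in $V_t$ cancels $b_t$. The player's expected loss is thus at least $-\frac12\mathbb E\sum_{t<T}(128\Delta_t/\kappa)^p$ for $p<\infty$, and at least $0$ for $p=\infty$. Since the couplings are optimal, subtracting the comparator's loss proves the theorem. $\square$

### A.2 Proof of Theorem 9

Fix the sequence of potentials. For a child $A'$ of a level-$k$ cell, the definition of $\theta$ gives
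$$
r_k\tau_k\,\theta(A')=\varphi_k(\ell(A'))/T .
$$

**Step 1: regret of the targets.** A level-$k$ cell $A$ has diameter at most $2r_k$, so $|g_t|\le1/2$. Since $\sum_{A'}\theta\omega_tg_t=0$, the total weight of its children is constant, and it starts below $\sum_i1/(2i^2)<1$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain for each child
$$
\sum_tg_t(A')\le\frac{\ell(A')}{\theta(A')}+\frac{\theta(A')T}4 .
$$
If $\tau_k\ell(A')\le T$, this implies $\sum_t(V_t(A)-V_t(A'))\le5\varphi_k(\ell(A'))$. Otherwise, the same sum is at most $2r_kT=2\varphi_k(\ell(A'))$. Summing along the cells that contain $z$ gives
$$
\sum_t\big(\mathbb EV_t(X_t)-V_t(z)\big)\le5\Phi\qquad(z\in Z). \tag{8}
$$

**Step 2: stability of the pointers.** For a level-$j$ cell $A$ with $j<K$, put $\bar\theta_s(A)=\sum_{A'}q_s(A'\mid A)\theta(A')$. The update reads
$$
q_{s+1}=q_s\,\frac{1+\theta g_s}{1+\zeta},\qquad\zeta=\sum_{A'}q_s\theta g_s,\qquad|\zeta|\le\frac{\bar\theta_s(A)}2\le\frac1{2\tau_j}.
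$$
The total variation distance between $q_s$ and $q_{s+1}$ is therefore at most $\bar\theta_s(A)$. By maximal coupling, this bounds the probability that the pointer changes.

Also, $(1+x/2)/(1-x/2)\le3^x$ on $[0,1]$, so $q_s\le3^{1/\tau_j}q_{s+1}$. Hence $\bar\theta_s(A)\le3^i\bar\theta_t(A)$ whenever $t-i\tau_j\le s\le t$.

Extend all pointers constantly to times $s\le0$, and put $Y_s=X_s=X_1$ there. The event $A_j(X_t)=A$ depends only on pointers strictly above $A$, so it is independent of the pointer of $A$. For every integer $i\ge1$, a union bound gives
$$
\mathbb P\big(\text{the pointer of }A_j(X_t)\text{ is not constant on }[t-i\tau_j,t]\big)\le i\,3^i\,\tau_j\,\mathbb E\,\theta(A_{j+1}(X_t)). \tag{9}
$$
Pointers at levels $j\ge K$ never change.

**Step 3: catching up.** Fix $t$ and $k\ge0$. Put $t_j=t-(\tau_j+\dots+\tau_k)$ for $j\le k$, and $t_{k+1}=t$. We claim that $\delta_t\le4r_{k+1}$ if, for every $j\le k$, the pointer of $A_j(X_t)$ is constant on $[t_j,t]$.

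Let $C_j=\operatorname{conv}A_j(X_t)$. Under this hypothesis, $X_s\in C_{j+1}$ for $s\in[t_j,t]$. We prove by induction that
$$
\operatorname{dist}(Y_{t_j-1},C_j)\le2r_j\qquad(0\le j\le k+1).
$$
For $j=0$, the distance is zero. Assume the bound for $j$, and write $e_s=\operatorname{dist}(Y_s,C_{j+1})$. Then $e_{t_j-1}\le4r_j$.

In each of the $\tau_j$ rounds $s=t_j,\dots,t_{j+1}-1$, the particle covers some fraction $\chi_s$ of the way to a point of $C_{j+1}$. Convexity gives $e_s\le(1-\chi_s)e_{s-1}$. While $e_{s-1}>2r_{j+1}$, we have $e_{s-1}\le\delta_s\le2e_{s-1}$. In such a round, either $e_s=0$ or
$$
e_{s-1}-e_s\ge16u(\delta_s)\ge16u(r_j/4)\ge4u(r_j).
$$
Since $4\tau_ju(r_j)\ge4r_j$, we conclude that $e_{t_{j+1}-1}\le2r_{j+1}$. This completes the induction. Finally,
$$
\delta_t\le\operatorname{dist}(Y_{t-1},C_{k+1})+\operatorname{diam}C_{k+1}\le4r_{k+1}.
$$

**Step 4: summation.** We have $\delta_t\le r_0$ and $t-t_j\le(k-j+1)\tau_j$. Combining Step 3 with (9) for $i=k-j+1$ gives
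$$
\begin{aligned}
\mathbb E\,\delta_t&\le\sum_{k\ge0}4r_k\,\mathbb P(\delta_t>4r_{k+1})\\
&\le4\Big(\sum_{i\ge1}i\,3^i8^{1-i}\Big)\,\mathbb E\sum_{j<K}r_j\tau_j\,\theta(A_{j+1}(X_t))\le\frac{31\Phi}T,
\end{aligned}
$$
because the series equals $192/25$. Since $V_t(Y_t)\le V_t(X_t)+\delta_t$, inequality (8) yields $\mathrm{Reg}\le36\Phi$. $\square$

### A.3 Proof of Theorem 10

For $p=\infty$, the player in Theorem 2 bounds every step of $(Y_t)$ by $v$. Independent copies of this trajectory give the upper bound, and Theorem 2 gives the lower bound. Assume from now on that $p<\infty$.

Two empirical measures of $m$ points admit an optimal coupling given by a permutation. Hence $W_\infty\le m^{1/p}W_p$, and the lower bound follows by applying Theorem 2 with orders $p$ and $\infty$.

For the upper bound, note first that the minimum of two paces is a pace and that
$$
G(\min\{u_1,u_2\})\lesssim G(u_1)+G(u_2). \tag{10}
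$$
Indeed, its travel time is at most the sum of the two travel times. Averaging the two measures $\pi$ adds at most $\log2$ to each logarithm, and (3) absorbs the resulting terms.

Put $v'=v(m/\log2T)^{1/p}$ and $R=R_p(v)+R_\infty(v')$. Run $m$ independent copies of the pursuit trajectory with pace $\min\{u_R,v'\}/\beta$, where $\beta$ is a large absolute constant. Since $R\ge R_p(v)$, we have $G(u_R)\le R$. By (3), (10), and Lemma 6, $\Phi\le C\sqrt\beta R$.

The $p$-th power of a single step is at most $(32v'/\beta)^p$. By Theorem 9, its mean is at most $(32/\beta)^p\,31C\sqrt\beta\,v^p\le v^p/6$. The Chernoff bound shows that the sum of these powers over the fleet exceeds $mv^p$ with probability at most
$$
2^{-(\beta/32)^p\log2T}\le T^{-2}.
$$
Stop the fleet permanently just before the first such round. The speed limit then holds surely, and stopping occurs with probability at most $1/T$. All points stay in $\operatorname{conv}Z$, so stopping adds at most $D\lesssim R$ to the expected regret. The total is at most $36\Phi+D\lesssim R$. $\square$

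## B Evaluating the Fixed Point

Write $R=R_p(v)$ and $\kappa=v(T/R)^{1/p}$, so that $u_R(r)=\kappa r^{1/p}$.

### B.1 Proof of Corollary 3

The two-hub argument for (3) also gives $\gamma_\alpha\gtrsim D^\alpha$ for $\alpha\in[1,3/2]$. Averaging near-optimal measures for $\gamma_1$ and $\gamma_\alpha$ therefore yields
$$
G(u_R)\lesssim\sqrt T\,(\gamma_1+\kappa^{-1/2}\gamma_\alpha).
$$

Conversely, $R\le DT$ implies $\tau(r)\le1+D/v\le T/\log(2n)$ for $r\le D$. Given $\pi$, let $\pi'$ be its average with the uniform measure on $Z$. For $B=B(z,r)$,
$$
\sqrt{T\tau(r)\log\tfrac1{\pi'(B)}}\le\min\Big\{T,\sqrt{T\tau(r)\log\tfrac1{\pi(B)}}\Big\}+\sqrt{T\tau(D)\log2}.
$$
Integrating and using (3) gives the reverse bound. Thus
$$
R\asymp\gamma_1\sqrt T+\gamma_\alpha\sqrt{T/v}\,(R/T)^{1/(2p)}.
$$
Since $1/(2p)\le1/2$, solving for $R$ proves the corollary with absolute constants. $\square$

### B.2 Examples 4 and 5

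In Example 4, $Z$ has a $2^{-j}$-net of at most $(3\cdot2^j)^d$ points. Mix the uniform measures on these nets with weights $2^{-j}$, $j\ge1$. This gives $\log(1/\pi(B(z,r)))\lesssim d\log(4/r)$. Conversely, for any $\pi$, one of the $2^d$ separated hubs has $\pi(B(z,r))\le2^{-d}$ for all $r<1/4$. Hence
$$
G(u_R)\asymp\min\{T,\sqrt{dT(1+1/\kappa)}\},
$$
and solving (4) gives the stated rate.

In Example 5, put mass $1/2$ at the origin and mass proportional to $i^{-2}$ at $z_i=(\log i)^{-2/5}e_i$. Then $\gamma_{5/4}\lesssim1+\max_i\|z_i\|^{5/4}\sqrt{\log i}\lesssim1$, and $\gamma_{5/4}\gtrsim D^{5/4}\gtrsim1$. All hubs are at least $(\log d)^{-2/5}$ apart, so $\gamma_1\gtrsim(\log d)^{1/10}$. Finally, the covering numbers satisfy $\log N(Z,r)\gtrsim r^{-5/2}$ for $(\log d)^{-2/5}\le r\le c$. For large $d$, this gives $\int r^{1/4}\sqrt{\log N(Z,r)}\,dr\gtrsim\log\log d$. $\square$
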